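# The Price of Confounding Rewards under Bellman Completeness and Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward baseline that is fixed before an episode begins changes no comparison between policies. In linear MDPs with a default action, it can be averaged out by randomizing actions. We determine what such a baseline costs with general value function approximation and no default action. We assume i.i.d. initial states, Bellman completeness, and coverability of the greedy policies, so that learning without a baseline takes polynomially many episodes. Fix the number of actions $A$ and a small accuracy, and let the coverability and the logarithm of the class size be large enough polynomials in the horizon $H$. We prove that the minimax number of episodes is $A^{(1+o(1))H/\log_2H}$ for classes that are products over time steps, and $A^{H/2}$ up to polynomial factors for arbitrary finite classes. The lower bounds use a bounded baseline that is a fixed function of the initial state. If the learner may roll out twice from each initial state under the same baseline, polynomially many episodes suffice again.

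## 1 Introduction

Rewards that come from people contain much that the agent does not influence. One patient reports higher scores than another under every treatment. A learned reward model adds an arbitrary offset to all responses to a prompt. Such a *baseline* leaves the optimal policy unchanged, so one would hope that reinforcement learning (RL) need not pay for its complexity.

In contextual bandits this hope is justified [Greenewald et al., 2017; Krishnamurthy et al., 2018]. Anonymous [2021] carried it to linear MDPs, where the baseline may depend adversarially on the initial state and on past episodes. Their algorithm randomizes between a greedy action and a default action whose own reward is zero, and has regret $\widetilde O(T^{3/4})$ over $T$ steps. They propose two extensions: to replace the linear reward by a richer one, and to drop the default action. Together these raise a general question. *If an RL problem is tractable, does it stay tractable when a baseline is added?*

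We answer this question under a standard condition for tractability: a Bellman-complete value class $\mathcal F$ whose greedy policies have coverability $C$ [Xie et al., 2023]. The answer is no, and we find the exact exponent of the cost. The table gives the number of episodes needed for fixed $A$, small fixed accuracy and i.i.d. initial states, when $C$ and $\log|\mathcal F|$ are bounded by $H^c$ for a fixed $c\ge3$.

| Feedback | Product classes | Arbitrary finite classes |
|---|---|---|
| One rollout per initial state | $A^{(1+o(1))H/\log_2H}$ | $A^{H/2}$, up to $\mathrm{poly}(H)$ |
| Two rollouts per initial state | $\mathrm{poly}(H)$ | $\mathrm{poly}(H)$ |

The lower bounds hold for every learner, with a baseline that does not change over time. The upper bounds allow an adaptive adversary. They are statistical, and our algorithms enumerate $\mathcal F$.

In bandits, choosing at random between two actions imitates trying both. Our results show that with unknown dynamics and a long horizon, the imitation can require exponentially many episodes. This gives a worst-case reason to sample several rollouts per prompt, as group-based methods do [Shao et al., 2024].

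## 2 Related Work

**Confounded rewards.** Action centering is due to Greenewald et al. [2017]. Krishnamurthy et al. [2018] remove the default action in linear bandits. Kirschner and Krause [2021] reduce confounded bandits to dueling bandits, using either one or two evaluations. Our baseline is that of Anonymous [2021].

**General function approximation.** Xie et al. [2023] show that GOLF [Jin et al., 2021] is sample efficient under completeness and coverability. Chen et al. [2025] extend this to outcome and preference feedback, given a reward class and completeness for every candidate reward. Our two-rollout algorithm adapts their preference algorithm. It borrows their switch to a reference policy and their optimism relative to that policy. Our main contribution is the one-rollout rates.

**Lower bounds.** Hiding a latent state behind randomly labeled observations is a standard device [Sekhari et al., 2021; Foster et al., 2022; Krishnamurthy et al., 2025]. The closest construction is by Li [2026], who proves a $2^{\Omega(\sqrt H)}$ bound for policy learning from a reset distribution with pushforward coverage. There too, the horizon is cut into blocks, and decoys in one block cancel the signal left by the previous block. Those decoys shrink geometrically, whereas ours shrink doubly exponentially. Our learner also holds a Bellman-complete value class.

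**Policy search.** Our one-rollout algorithm combines backward policy search [Bagnell et al., 2003], trajectory importance sampling [Kearns et al., 2000], and exponential weights with an optimistic gain, analyzed by decoupling [Zhang, 2022].

## 3 Problem Setting

### 3.1 Episodic reinforcement learning

The MDP has a countable state space, actions $[A]$ with $A\ge2$, and horizon $H\ge2$. Its initial distribution, transitions and rewards $r_h(s,a)\ge0$ are unknown. Rewards sum to at most one on every trajectory. We write $J(\pi)$ for the expected return, $J^\star$ for its maximum, and $d_h^\pi$ for the law of $(s_h,a_h)$. The Bellman operator is
$$\mathcal T_hg(s,a)=r_h(s,a)+\mathbb E\big[\max_{a'}g(s_{h+1},a')\mid s_h=s,a_h=a\big].$$

The learner knows a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued functions of $(s,a)$. We set $f_{H+1}=0$ and $\mathcal F_h=\{f_h:f\in\mathcal F\}$. The class is a *product class* if $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. The greedy policy $\pi_f$ breaks ties toward the smallest action.

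**Assumption 1 (completeness).** $Q^\star\in\mathcal F$, and $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$ and all $h$.

**Assumption 2 (coverability).** $\sum_{s,a}\max_{f\in\mathcal F}d_h^{\pi_f}(s,a)\le C$ for all $h$.

For product classes, these are the assumptions of Xie et al. [2023].

### 3.2 Confounding rewards

In each episode, $s_1$ is drawn afresh. An adversary then chooses $b\in[-1,1]^H$ as a function of $s_1$ and the earlier episodes. At step $h$ the learner observes $y_h\in[-1,1]$ with
$$\mathbb E[y_h\mid\text{everything up to }a_h]=r_h(s_h,a_h)+b_h .$$
Transitions are unaffected. The baseline is *stationary* if it is a fixed function of $s_1$.

In the *two-rollout* protocol, the learner runs two episodes from each $s_1$ with the same $b$. Their transitions and reward noise are conditionally independent.

A learner is *$\varepsilon$-accurate* if its output, which may be any policy $\hat\pi$, satisfies $\mathbb E[J^\star-J(\hat\pi)]\le\varepsilon$. Let $K_{\rm all}(A,H,C,L,\varepsilon)$ be the least $K$ with the following property. For every class with $\log|\mathcal F|\le L$, some one-rollout learner using $K$ episodes is $\varepsilon$-accurate for all MDPs satisfying Assumptions 1 and 2 and all baselines. Define $K_{\rm prod}$ in the same way over product classes.

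## 4 What the Baseline Preserves

For $f\in\mathcal F$, define
$$V_h^f(s)=\max_af_h(s,a),\qquad \mathrm{gap}_h^f=V_h^f-f_h,\qquad \delta_h^f=f_h-\mathcal T_hf_{h+1}.$$
Telescoping gives, for every policy $\pi$,
$$J(\pi)=\mathbb E\,V_1^f(s_1)-\mathbb E^\pi\sum_h\mathrm{gap}_h^f(s_h,a_h)-\mathbb E^\pi\sum_h\delta_h^f(s_h,a_h).\tag{1}$$
For $f=Q^\star$ the last term vanishes, so suboptimality equals the expected sum of gaps. The gaps of any candidate $f$ can be read from a trajectory without looking at rewards.

Differences in return can also be estimated. Suppose a policy $\pi$ acts uniformly on an interval $I$ of steps. Let $\pi'$ follow $\pi_f$ on $I$ and $\pi$ elsewhere, and put
$$W_f=A^{|I|}\,\mathbb 1\{a_h=\pi_f(s_h)\text{ for all }h\in I\}.$$
The weight has mean one given $s_1$ and $b$. Conditionally on earlier episodes, it follows that
$$\mathbb E^\pi\Big[W_f\sum_hy_h\Big]=J(\pi')+\mathbb E\sum_hb_h .\tag{2}$$
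The last term is the same for every $f$. This is action centering over an interval, at the price of a variance of order $A^{|I|}$.

## 5 Algorithms

### 5.1 One rollout

Algorithm 1 applies (2) to one block of steps at a time. It explores with a mixture of candidates. A candidate gains weight when it claims that the current policy is poor and the data do not refute it.

**Algorithm 1 (block centering).** Split $[H]$ into consecutive nonempty blocks $I_1,\dots,I_n$ of length at most $\lceil H/n\rceil$. For $t=1,\dots,T$:

1. Set $p_t(f)\propto\exp(\lambda\sum_{i<t}G_i(f))$. Let $\nu$ be the policy that draws a new $f\sim p_t$ at the start of each block and follows $\pi_f$.
2. Build a policy $\sigma=\sigma^t$ backward. For $j=n,\dots,1$:
   - Run $M$ episodes with $\nu$ before $I_j$, uniform actions on $I_j$, and $\sigma$ afterward.
   - On $I_j$, set $\sigma$ to the $\pi_f$ with the largest average of $W_f\sum_hy_h$. For every $f$, let $\hat v_j(f)$ be the average of $W_f\sum_{h>\max I_j}\mathrm{gap}_h^f$.
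   - Run $M$ episodes with $\nu$ before $I_j$ and $\sigma$ from then on. Let $\hat u_j(f)$ be the average of $\sum_{h\ge\min I_j}\mathrm{gap}_h^f$.
3. Say that $f$ *passes* if $\hat u_j(f)\le\hat v_j(f)+4\eta$ for all $j$. Set $G_t(f)=\hat u_1(f)\mathbb 1\{f\text{ passes}\}$.

Output $\sigma^t$ for a uniformly random $t$.

### 5.2 Two rollouts

With two rollouts the baseline can be subtracted. Mark the second rollout with primes, and define
$$Z_h(g,f)=\big[g(s_h,a_h)-y_h-V_{h+1}^f(s_{h+1})\big]-\big[g(s_h',a_h')-y_h'-V_{h+1}^f(s'_{h+1})\big].$$
Let $\mathcal L_h(g,f)$ be the sum of $Z_h(g,f)^2$ over the pairs collected so far.

**Algorithm 2 (paired regression).** Fix a deterministic Markov policy $\pi_0$. Run it to obtain estimates $\hat G(f)$ of $G(f)=\mathbb E^{\pi_0}\sum_h\mathrm{gap}_h^f$. For $t=1,\dots,T$:

1. Let $f^t$ maximize $\hat G(f)$ subject to $\mathcal L_h(f_h,f)\le\min_{g\in\mathcal F_h}\mathcal L_h(g,f)+\zeta$ for all $h$. Put $\pi^t=\pi_{f^t}$.
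2. For each $j\in[H]$, collect one pair. The first rollout follows $\pi^t$ through step $j$ and $\pi_0$ afterward. The second follows $\pi_0$.

Output $\pi^t$ for a uniformly random $t$.

## 6 Sample Complexity Analysis

**Theorem 1 (minimax rates).** *Fix $A\ge2$, $\varepsilon\in(0,10^{-3}]$ and $c\ge3$, and let $C=L=H^c$. As $H\to\infty$,*
$$K_{\rm prod}=A^{(1+o(1))H/\log_2H},\qquad\Omega(A^{H/2})\le K_{\rm all}\le A^{H/2}H^{O(1)}.$$

This follows from the next two theorems.

**Theorem 2 (lower bounds).** *Let $A\ge2$ and $H\ge4$. In each case below there are a class with $\log|\mathcal F|=O(H^2\log A)$ and a family of finite MDPs with stationary baselines, all satisfying Assumptions 1 and 2. Every one-rollout learner using $K$ episodes has the stated expected suboptimality on some member of the family.*

*(a) Let $n=\lceil\log_2(H\log_2A)\rceil$ and suppose $H\ge2n$. The class is a product, $C=O(nA^2H^2)$, and observed rewards are binary. If $K\le A^{\lfloor H/n\rfloor-1}/(96n)$, the suboptimality is at least $1/800$.*

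*(b) The class need not be a product, $C=4A^2H$, and observed rewards are binary. If $K\le A^{\lfloor H/2\rfloor-1}/160$, the suboptimality is at least $1/512$.*

*(c) The class need not be a product, $C=2A^2H^2$, and rewards are noiseless: $y_h=r_h+b_h$. If $K\le A^{\lfloor H/2\rfloor-1}/160$, the suboptimality is at least $1/(160AH^3)$.*

A learner can add noise to its own observations, so (c) also holds with independent additive noise. In (b) and (c), uniformly random play covers every greedy policy within a factor $C$.

**Theorem 3 (one rollout).** *Suppose $Q^\star\in\mathcal F$ and Assumption 2 holds. Let $n=2$, or let $\mathcal F$ be a product class and $n\le H$. For $\varepsilon\in(0,1)$ and suitable parameters, Algorithm 1 is $\varepsilon$-accurate using*
$$A^{\lceil H/n\rceil}\,(16CH/\varepsilon)^{2^n}\,\mathrm{poly}(H,\log|\mathcal F|,1/\varepsilon)\quad\text{episodes.}$$

**Theorem 4 (two rollouts).** *Under Assumptions 1 and 2, for $\varepsilon\in(0,1)$ and suitable parameters, Algorithm 2 is $\varepsilon$-accurate using $\widetilde O(CH^4\log|\mathcal F|/\varepsilon^2)$ episodes.*

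### 6.1 Proof Sketch

Full proofs are in the supplement.

**Hiding the effect of actions.** The state holds one combination lock for each candidate reward. While a lock is armed, a wrong action costs its candidate a fixed amount. A learner that does not know the true candidate almost always fails that lock at some point. So no single action noticeably changes its expected return.

**Restoring coverability.** The state "this lock is still armed" must also be common under other candidates' policies. We therefore add decoy locks that start at random times. A late decoy is often completed by luck, which would reveal the candidate. To offset this, some decoys secretly continue into the next block with a higher stake.

The two kinds of decoy end with different rewards, and without a baseline a regression would detect this. The kind is hidden in the initial state, however, so the baseline can cancel the difference. Two blocks of length about $H/2$ give (b) and (c).

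**Product classes.** A greedy policy can now switch candidates and follow a decoy, so decoys need decoys of their own. Let $\rho_j$ be their rate in block $j$. Between blocks we place gates, which a greedy policy passes only when its current candidate is armed. It then reaches block $J$ with probability at most $\rho_1\cdots\rho_{J-1}$, and $\rho_J$ can be about this small. Thus $\rho_J\approx2^{-2^J}$, and about $\log_2H$ blocks make the last decoys too rare to see.

**Why the bounds match.** In Algorithm 1, each change of measure across a block boundary turns an error $x$ into about $\sqrt{CHx}$. The gates show that this repeated square root cannot be avoided.

### 6.2 Comparison to other approaches and bounds

Without a baseline, GOLF needs $\widetilde O(CH^2\log|\mathcal F|/\varepsilon^2)$ episodes [Xie et al., 2023]. That bound is stated for product classes, a fixed initial state and noiseless rewards, but its proof does not depend on these conventions. Theorem 2 keeps both assumptions and adds a baseline. By online-to-batch conversion, it also forces linear regret up to the stated number of episodes.

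There is no conflict with Anonymous [2021]. Their default action has zero reward in every state, so randomizing against it estimates $r_h(s,a)$ itself. Our instances have no such action at the last step.

Chen et al. [2025] separate outcome rewards from per-step rewards, but their own upper bound is polynomial when coverability is small. Our separation occurs at small coverability.

## 7 Discussion

Under completeness and coverability, a baseline that is irrelevant to decisions can make learning exponentially harder, and a second rollout removes the difficulty.

Several questions remain. Our lower bounds use unknown dynamics on very large state spaces. They bound the coverability of the greedy policies, and we do not know the rate when all policies are coverable. We prove the product-class bound for binary rewards and leave its noiseless version open. Finally, Theorem 4 does not give $\sqrt K$ regret or a computationally efficient algorithm.

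# Supplementary Materials

Notation introduced in an appendix is local to it.

## A Proof of Theorem 2

### A.1 From gadgets to MDPs

A *gadget* is a finite controlled Markov chain $z_1,\dots,z_H$ with the following structure.

- Each step $h<H$ is either *ordinary*, with control $c_h\in\{0,1\}$, or a *gate*, with control $c_h\in\{\text{stop},\text{go}\}$. Step 1 is ordinary.
- There are $n$ disjoint blocks of $m\ge1$ ordinary steps. A control sequence is *lucky* if it equals 1 throughout some block.
- Each state has a *public part*, which determines a loss $\ell_h(z)\in[-\frac14,\frac14]$.
- There is a baseline $\beta(z_1)\in[-\frac14,\frac14]$. The output $y$ either equals $\frac12-\ell_H(z_H)+\beta(z_1)$ or is Bernoulli with that mean.

We require three properties.

**(G1)** The cost $\gamma_h(z,c)=\mathbb E[\ell_{h+1}(z_{h+1})\mid z_h=z,c_h=c]-\ell_h(z)$ depends on $z$ only through its public part, and $\min_c\gamma_h(z,c)=0$. At ordinary steps $\gamma_h(z,1)=0$, and the transition ignores the control whenever $\gamma_h(z,0)=0$.

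**(G2)** There is a set of *bad* initial states, of probability at most $p_0$, such that the following holds for every fixed unlucky control sequence. The run can be coupled with a variable $\tilde y$ that is independent of the public path and equals $y$ unless $z_1$ is bad. The law of $\tilde y$ depends only on the gate controls.

**(G3)** $\Pr(\gamma_1(z_1,0)\ge\gamma_0)\ge1/4$.

**The MDP.** Run $N=256A^{2m}$ copies $z^1,\dots,z^N$ of the gadget with independent randomness. At every step, copy $i$ receives a fresh uniform *key* $x_h^i\in[A]$. At an ordinary step, action $a$ gives it the control $c^i=\mathbb 1\{a=x_h^i\}$. At a gate, action 1 sends stop to all copies and every other action sends go.

The state displays the vector $w$ of public parts, the keys, and a *tag*. To define the tag, let $\mathcal Z_{h,w}$ be the set of joint states with public parts $w$. Fix an integer $M$ and bijections
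$$\psi_{h,w}:\mathcal Z_{h,w}\times[M]\to[M|\mathcal Z_{h,w}|].$$
The tag is $\psi_{h,w}(z^1,\dots,z^N,\iota)$ for a fresh uniform $\iota\in[M]$. Given $\psi$, the state determines the joint state of the copies, so this is an MDP.

An instance is a pair $(\theta,\psi)$ with $\theta\in[N]$. Rewards, baselines and observations $y_h$ are zero before step $H$. At step $H$, the reward is $\frac12-\ell_H(z_H^\theta)$, the baseline is $\beta(z_1^\theta)$, and the learner observes the output of copy $\theta$. This baseline is stationary.

**The class.** With $\gamma_H=0$, let
$$f_h^i(s,a)=\tfrac12-\ell_h(z^i)-\gamma_h(z^i,c^i)\in[\tfrac14,\tfrac34].$$
These functions do not depend on $(\theta,\psi)$. By (G1), $\max_af_h^i=\frac12-\ell_h(z^i)$. Hence $\mathcal T_hf_{h+1}^i=f_h^i$ for $h<H$, while $\mathcal T_H0=f_H^\theta$. So $Q^\star=f^\theta$, and Assumption 1 holds both for $\{f^1,\dots,f^N\}$ and for the product of its layers. Both classes have log-size at most $H\log N=O(H^2\log A)$.

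**Occupancies.** A greedy policy of the product class selects a copy $i_h$ for each step $h$. At an ordinary step it plays that copy's key if the copy has $\gamma_h(z,0)>0$, and action 1 otherwise. In both cases copy $i_h$ moves as if its control were 1. The other copies receive independent Bernoulli$(1/A)$ controls, because their keys are fresh.

Let $d_h^T$ be the law at step $h$ of a single copy that receives control 1 at the steps in $T$, Bernoulli$(1/A)$ controls at other ordinary steps, and go at gates. We say that this copy is *steered* on $T$. If all gates are forced to go, the copies under a greedy policy are independent, and copy $i$ is steered on
$$T_i=\{h\text{ ordinary}:i_h=i\}.$$
These sets are disjoint. Keys and tags have the same conditional law under all policies. Therefore a family of joint-state measures dominated by $R\,(d_h^\emptyset)^{\otimes N}$ contributes at most $AR$ to the sum in Assumption 2.

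**Lemma 1.** *Let $K(2nA^{-m}+p_0)\le1/32$ and $M\ge32H(K+1)^2$. Every learner using $K$ episodes has expected suboptimality at least $\gamma_0/32$ on some instance.*

*Proof.* Draw $\theta$ and all the bijections uniformly and independently. Run the output policy in an extra episode $K+1$. Let $E$ be the event that, in this episode, $\gamma_1(z_1^\theta,0)\ge\gamma_0$ and $a_1\ne x_1^\theta$. By (1), the expected suboptimality is at least $\gamma_0\Pr(E)$.

*Removing tags.* Drawing the indices $\iota$ at each step without replacement across episodes changes the experiment by at most $H(K+1)^2/M\le1/32$ in total variation. After this change, each tag is uniform among the unused tags for its pair $(h,w)$, whatever the hidden states are. The learner could generate such tags itself. We may thus assume that it sees only public parts, keys and outputs.

*Removing rewards.* The output arrives at the end of an episode, so the actions in that episode depend on its hidden states only through their public parts. Condition on $\theta$, the earlier episodes, and the current episode's public parts, keys and actions. This fixes the controls of copy $\theta$. The likelihood factors coming from the learner, the keys and the other copies do not involve the hidden path of copy $\theta$. That path therefore has the same law as in the gadget with these fixed controls, conditioned on its public path.

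Attach $\tilde y$ to this path using (G2). For lucky controls, draw $\tilde y$ independently from the law that (G2) assigns to the same gate controls. In the *null experiment*, the learner receives $\tilde y$ in place of $y$, and everything it sees is independent of $\theta$. The two experiments can be coupled to agree until copy $\theta$ has lucky controls or a bad initial state.

*Counting.* The empirical frequencies of $N$ i.i.d. variables on a finite set have expected Euclidean distance at most $N^{-1/2}$ from the true probabilities. The expected largest deviation is therefore also at most $N^{-1/2}$.

Apply this to the $N$ key strings on one block. However the actions are chosen, the expected fraction of strings that they match is at most $A^{-m}+N^{-1/2}\le2A^{-m}$. In the null experiment, copy $\theta$ is thus lucky with probability at most $2nA^{-m}$ per episode. The experiments differ with probability at most $K(2nA^{-m}+p_0)\le1/32$.

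Next apply the same fact in episode $K+1$, to the variables that equal $x_1^i$ if $\gamma_1(z_1^i,0)\ge\gamma_0$ and equal 0 otherwise. By (G3), the null probability of $E$ is at least
$$\tfrac14(1-1/A)-N^{-1/2}\ge3/32.$$
Subtracting the two coupling errors gives $\Pr(E)\ge1/32$. ∎

### A.2 Two blocks: parts (b) and (c)

Let $m=\lfloor H/2\rfloor-1$, $B_1=\{2,\dots,m+1\}$ and $B_2=\{m+2,\dots,2m+1\}$. There are no gates. The initial state has zero loss. It hides its baseline and two random integers $U\ge0$ and $U'\ge1$. Their joint law and a scale $\kappa>0$ are chosen below.

In $B_1$ the states are $\mathrm{wait}(t,u,u')$, $\mathrm{arm}(u,u')$ and $\mathrm{fail}(u')$, with losses $0$, $0$ and $\kappa$. Only the names are public. From step $m+2$ on, the state is a public pair $(\ell,g)$ consisting of a loss and a stake. The transitions are as follows.

- At step 1, control 1 leads to $\mathrm{arm}(0,U')$.
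- At step 1, control 0 leads with equal probability to $\mathrm{fail}(U')$ or to $\mathrm{wait}(t,U,U')$, with $t$ uniform in $B_1$. The waiting state becomes $\mathrm{arm}(U,U')$ on arrival at step $t$.
- In $B_1$, control 0 takes $\mathrm{arm}(u,u')$ to $\mathrm{fail}(u')$.
- On arrival at step $m+2$, $\mathrm{arm}(u,u')$ becomes $(0,\kappa u)$ and $\mathrm{fail}(u')$ becomes $(\kappa,\kappa(u'-1))$.
- In $B_2$, control 0 takes $(\ell,g)$ to $(\ell+g,0)$.

In all other cases the state is unchanged. Then (G1) holds, and (G3) holds with $\gamma_0=\kappa/2$.

**Unlucky controls.** Fix an unlucky sequence. If the chain leaves $B_1$ armed, it came through a waiting state. Its remaining public path is then a function of $U$, and its final loss is $\kappa U$. Otherwise its remaining public path is a function of $U'$, and its final loss is $\kappa U'$. Which case occurs, and the public path through $B_1$, are independent of the hidden initial variables.

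**Coverability.** Use the class $\{f^1,\dots,f^N\}$. Suppose that
$$\Pr(U=0,U'=u')\ge\alpha\Pr(U'=u')\quad\text{for all }u'.$$
The policy $\pi_{f^i}$ steers only copy $i$. That copy is in $\mathrm{arm}(0,U')$ throughout $B_1$ and in $(0,0)$ afterward.

An unsteered copy is in $\mathrm{arm}(0,u')$ at step $h\in B_1$ with probability at least $\alpha\Pr(U'=u')/(4m)$, as the case $t=h$ shows. It is in $(0,0)$ at each later step with probability at least $\alpha/(4mA)$. So Assumption 2 holds with $C=4mA^2/\alpha$, and uniform play supplies the dominating law.

**Part (b).** Take $\kappa=1/8$, $U$ uniform on $\{0,2\}$, $U'=1$, $\beta=\kappa U$, and Bernoulli output. Then $\alpha=1/2$. In both cases above, $\beta-\ell_H$ has mean zero given the public path. Thus (G2) holds with $\tilde y=y$ and $p_0=0$. Lemma 1 gives (b).

**Part (c).** We use moment matching. Let $\xi+m\sim\mathrm{Bin}(2m,\frac12)$. Let $U$ and $U'$ have the laws of $\xi^2$ given that $\xi$ is even and odd, respectively. Since $0$ is the mode of $\xi$, we have $\Pr(U=0)\ge2/(3m)$. For every polynomial $p$ of degree less than $m$,
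$$\mathbb Ep(U)-\mathbb Ep(U')=2\,\mathbb E[(-1)^\xi p(\xi^2)]=0,$$
because a finite difference of order $2m$ annihilates polynomials of lower degree.

It follows that $\mathbb Ex^U-\mathbb Ex^{U'}=(1-x)^mP(x)$ for a polynomial $P$. Each division by $1-x$ replaces the coefficients by at most $m^2$ partial sums. So the coefficients of $P$ have $\ell_1$ norm at most $2m^{2m}$.

Let $D=4Am^2$, and let $Y$ be an independent sum of $m$ independent uniform variables on $\{0,\dots,D-1\}$. The generating functions of $U+Y$ and $U'+Y$ differ by $P(x)(1-x^D)^m/D^m$. Hence
$$\mathrm{TV}(U+Y,\,U'+Y)\le(2m^2/D)^m\le A^{-m}.\tag{3}$$

For $0\le u\le m^2$, the range $\{u,\dots,u+D-1\}$ contains $\{m^2,\dots,D-1\}$. So the law of $u+Y$ can be written as $\lambda\mu+(1-\lambda)\mu_u$, where $\lambda=1-m^2/D\ge7/8$ and $\mu$ does not depend on $u$. Generate $(U,X,U',X')$ as follows.

- With probability $\lambda$, draw $U$, $U'$ and $X\sim\mu$ independently, and set $X'=X$.
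- Otherwise, draw $(U,X)$ with $X\sim\mu_U$ and $(U',X')$ with $X'\sim\mu_{U'}$, coupled to maximize $\Pr(X=X')$.

Then $X-U$ has the law of $Y$ and is independent of $U$. The same holds for $X'-U'$ and $U'$. By (3), $\Pr(X\ne X')\le A^{-m}$. The first branch shows that we may take $\alpha=1/(2m)$.

Set $\kappa=1/(20Am^3)$ and $\beta=\kappa X\le1/4$, and use noiseless output. Call the initial state bad if $X\ne X'$. Let $\tilde y=\frac12+\kappa(X-U)$ if the chain leaves $B_1$ armed, and $\tilde y=\frac12+\kappa(X'-U')$ otherwise. This verifies (G2) with $p_0=A^{-m}$. Lemma 1 gives suboptimality at least $\kappa/64\ge1/(160AH^3)$. ∎

### A.3 Gates: part (a)

Let $n=\lceil\log_2(H\log_2A)\rceil\ge2$ and $m=\lfloor H/n\rfloor-1\ge1$. Arrange the steps as
$$B_1,\ \text{gate }1,\ B_2,\ \dots,\ \text{gate }n-1,\ B_n,$$
with $|B_j|=m$. This uses at most $H-1$ steps. Any remaining steps are ordinary and change nothing. *Phase $J$* consists of $B_J$ and gate $J$, and phase $n$ extends through step $H$.

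Define
$$\omega_j=2^{-j-2},\qquad\rho_j=\tfrac14\,2^{-2^j},\qquad q=1-1/n,\qquad g_n=\tfrac18,\qquad S_n=0,$$
and, for $j<n$,
$$\tau_j=\rho_{j+1}g_{j+1},\qquad g_j=q(g_{j+1}-\tau_j),\qquad S_j=\tau_j+S_{j+1}.$$
Since $\sum_j\rho_j\le1/8$, we have $S_1\le1/8$ and $g_1\ge\frac18\cdot\frac1e\cdot\frac78>\frac1{25}$.

**States.** The public parts are $\mathrm{arm}$, $\mathrm{open}_j$, $\mathrm{safe}_j$ and $\mathrm{lost}_j$ for $j\in[n]$. We call safe and lost states *closed*. An armed state $\mathrm{arm}(e)$ hides the index $e$ of the block in which its lock ends.

For each $j$, the initial state is $\mathrm{lost}_j$ with probability $\omega_j$ and $\mathrm{open}_j$ with probability $\omega_j$. With the remaining probability, which exceeds $1/2$, it is the *opening lock* $\mathrm{arm}(1)$.

An initial state $\mathrm{open}_j$ hides a lock with probability $\rho_j$. The lock's start $t$ is uniform in $B_j$. For $j<n$, the lock is independently *long* ($e=j+1$) with probability $q$ and *short* ($e=j$) otherwise. For $j=n$ it has $e=n$.

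**Transitions.**

- An open state with a lock becomes $\mathrm{arm}(e)$ on arrival at step $t$. If $t=1$, the initial state is already armed, but it retains its origin at that step for the purpose of defining $\beta$.
- A state $\mathrm{open}_j$ without a lock becomes $\mathrm{safe}_j$ on leaving $B_j$.
- In $B_J$, control 0 takes $\mathrm{arm}(e)$ to $\mathrm{lost}_J$. Control 1 keeps it armed, except at the last step of $B_e$, where it leads to $\mathrm{safe}_e$.
- At a gate, stop freezes the state for the rest of the episode and publicly records the gate.

In all other cases the state is unchanged.

**Losses.** In phase $J$, set
$$\ell(\mathrm{arm})=\ell(\mathrm{open}_J)=0,\qquad\ell(\mathrm{open}_j)=S_{j-1}-S_J\quad(j>J),$$
$$\ell(\mathrm{safe}_j)=S_j-S_J,\qquad\ell(\mathrm{lost}_j)=g_j+S_j-S_J.$$
A state frozen at gate $J$ keeps its loss, except that an armed state receives loss $g_{J+1}-\tau_J>0$.

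In $B_J$, the only nonzero cost is $g_J$, for control 0 at an armed state. At gate $J$ the costs are:

| Public part | Stop | Go |
|---|---|---|
| $\mathrm{arm}$ | $g_{J+1}-\tau_J$ | $0$ |
| $\mathrm{open}_{J+1}$ | $0$ | $0$ |
| any other unfrozen state | $0$ | $\tau_J$ |

This proves (G1), and (G3) with $\gamma_0=1/25$. Stop is action 1 and wins ties, so a greedy policy passes a gate exactly when its selected copy is armed.

**Baseline.** Use Bernoulli output and the following baseline.

| Initial state | $\beta$ |
|---|---|
| $\mathrm{lost}_j$ | $g_j+S_j$ |
| opening lock | $g_1+S_1$ |
| $\mathrm{open}_j$ with no lock or a short lock | $S_j$ |
| $\mathrm{open}_j$ with a long lock | $g_{j+1}+S_{j+1}$ |
| $\mathrm{open}_n$ with a lock | $g_n$ |

**Lemma 2.** *Property (G2) holds with $p_0=2^{-2^n}\le A^{-H}$.*

*Proof.* For $j<n$, the average baseline of a lock from $\mathrm{open}_j$, given its start, is
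$$(1-q)S_j+q(g_{j+1}+S_{j+1})=S_j+q(g_{j+1}-\tau_j)=g_j+S_j.\tag{4}$$
The baseline of a lock from $\mathrm{open}_n$ is likewise $g_n+S_n$.

Fix unlucky controls. Let $J$ be the first gate with a stop, or let $J=n$ if there is none. Call a public path *exceptional* if it passes from $\mathrm{open}_n$ through $\mathrm{arm}$ to $\mathrm{safe}_n$. For every other path, we compute the conditional mean of $\beta$ according to the state at gate $J$, or at step $H$ if $J=n$.

- *The state is $\mathrm{lost}_j$.* The chain started there, or failed a long lock from block $j-1$, or failed a lock in the block where it began. In the last case the path reveals nothing about $e$, so (4) applies, and the opening lock has the same baseline. The mean is $g_j+S_j$.
- *The state is $\mathrm{safe}_j$.* Completing a long lock or the opening lock requires lucky controls. So there was no lock or a short one, and $\beta=S_j$.
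- *The state is $\mathrm{open}_j$, with $j>J$.* By (4), the mean is $S_j+\rho_jg_j=S_{j-1}$.
- *The state is armed.* The lock is a long one from block $J$, so $\beta=g_{J+1}+S_{J+1}$.

In each case the conditional mean of $\beta-\ell_H$ equals $S_J$. Given any non-exceptional path, $y$ is therefore Bernoulli$(\frac12+S_J)$. Set $\tilde y=y$ on these paths, and draw a fresh variable with the same law on exceptional paths. Exceptional paths require a lock in $\mathrm{open}_n$, and we call those initial states bad. They have probability $\omega_n\rho_n\le2^{-2^n}$. ∎

**Lemma 3.** *The product class satisfies Assumption 2 with $C=O(nA^2H^2)$.*

*Proof.* The state at step 1 has the same law under all policies. Fix a greedy policy and a step $h\ge2$ in phase $J$. Consider the measure of the joint state on the event that no stop has occurred. It equals the law under forced go, restricted to the event that the copy selected at each gate $j<J$ is armed there.

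This measure is a product over copies. At a given joint state in its support, let $R_i$ be the factor of copy $i$ divided by $d_h^\emptyset(z^i)$. Then $R_i\le d_h^{T_i}(z^i)/d_h^\emptyset(z^i)$. In particular, $R_i\le1$ if copy $i$ is open or is never steered. We bound the other factors in three groups.

*Closed copies.* Any closed state of index $j$ that can occur at step $h$ has $d_h^\emptyset$-probability at least $\omega_j/2$. A lock from $\mathrm{open}_j$ thus ends in a state of probability at least $\omega_j/4$. The opening lock ends in one of probability at least $1/16$.

Couple a steered and an unsteered copy using the same initial state and coins. They differ only if the unsteered copy is armed at some step of $T_i$. Let $\chi_{ij}$ be the probability of this given a lock from $\mathrm{open}_j$, and let $\chi_{i0}$ be its probability given the opening lock. At a closed state,
$$R_i\le1+16\chi_{i0}+\sum_j4\rho_j\chi_{ij}.$$
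Given its initial state, an unsteered copy is armed for at most two ordinary steps in expectation. The sets $T_i$ are disjoint, so $\sum_i\chi_{ij}\le2$ for every $j\ge0$. The product of $R_i$ over any set of closed copies is therefore at most $\exp(33)$.

*Copies that passed early gates.* A copy armed at gate $j$ has a long lock from $\mathrm{open}_j$. Different gates therefore use different copies. For $j\le J-2$, that copy is closed at step $h$, and its factor satisfies the stronger bound
$$R_i\le\frac{\omega_j\rho_j}{\omega_j/4}=4\rho_j.$$

*Armed copies.* Suppose copy $i$ is in $\mathrm{arm}(e)$. Let $w_k$ be the probability that the initial state carries a lock with end $e$ and start $t\le h$, with exactly $k$ ordinary steps in $[t,h)$. Let $\Lambda_k$ be the last $k$ ordinary steps before $h$. Then
$$d_h^{T}(\mathrm{arm}(e))=\sum_kw_kA^{-k}A^{|T\cap\Lambda_k|}.$$
For each steered armed copy, independently draw $k_i$ with probability proportional to its $w_kA^{-k}$. There are at most $H$ such copies. If there is at least one, disjointness of the $T_i$ gives
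$$\prod_iR_i\le\mathbb E\,A^{\sum_i|T_i\cap\Lambda_{k_i}|}\le\mathbb E\,A^{\max_ik_i}\le\sum_i\mathbb E\,A^{k_i}\le H\max_e\frac{\sum_kw_k}{\sum_kw_kA^{-k}}.$$
Put $\rho_0=1$. If $h\in B_J$, then $\sum_kw_k\le8\omega_J\rho_{J-1}$ and $w_0\ge\omega_J\rho_J/(nm)\ge\omega_J\rho_J/H$. If $h$ is gate $J$, the nonzero weights are $w_1=\dots=w_m$, and the last fraction is at most $mA$. In all cases the armed copies contribute at most $8AH^2\rho_{J-1}/\rho_J$.

*Combining the groups.* We obtain
$$\prod_{i=1}^NR_i\le8\exp(33)\,AH^2\cdot\frac{\rho_{J-1}}{\rho_J}\prod_{j=1}^{J-2}4\rho_j .$$
The expression after the dot equals 16 for $J=1$. For $J\ge2$ it equals $2^{2^{J-1}}\cdot2^{-(2^{J-1}-2)}=4$. Hence unfrozen states contribute $O(A^2H^2)$ to Assumption 2.

A joint state frozen at gate $j$ has probability at most that of the same state at that gate. Each of the $n-1$ gates therefore contributes another $O(A^2H^2)$. ∎

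By Lemma 2, $2nA^{-m}+p_0\le3nA^{-m}$. Lemmas 1 and 3 now give part (a). ∎

## B Proof of Theorem 3

We use two standard facts.

- *Freedman's inequality* [Beygelzimer et al., 2011]. For martingale differences with $|X_k|\le B$ and fixed $x\in(0,1/B]$, with probability at least $1-\delta$,
$$\sum_kX_k\le x\sum_k\mathbb E[X_k^2\mid\text{past}]+\log(1/\delta)/x.$$
- *Exponential weights* [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. For any gains in $[0,H]$ and $\lambda=\sqrt{8\log|\mathcal F|/T}/H$,
$$\max_f\sum_tG_t(f)-\sum_t\mathbb E_{f\sim p_t}G_t(f)\le H\sqrt{T\log|\mathcal F|/2}.$$

We may assume $|\mathcal F|\ge2$. Set
$$m=\lceil H/n\rceil,\qquad\alpha=\frac{\varepsilon}{16CH},\qquad\eta=\alpha^{2^{n-1}},\qquad T=\Big\lceil\frac{8H^2\log|\mathcal F|}{\varepsilon^2}\Big\rceil.$$

**Estimation.** Each averaged variable is bounded by $HA^m$ and has conditional second moment at most $H^2A^m$. By Freedman's inequality and a union bound, some
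$$M=O\big(H^2A^m\eta^{-2}\log(nT|\mathcal F|/\varepsilon)\big)$$
puts every average within $\eta$ of the average of its conditional means, with probability at least $1-\varepsilon/4$. Work on this event. Fix a round, and let $u_j(f)$ and $v_j(f)$ be the means estimated by $\hat u_j(f)$ and $\hat v_j(f)$.

**The true candidate passes.** By (2), the choice of $\sigma$ on $I_j$ yields a return within $2\eta$ of the choice $\pi_{Q^\star}$, with $\nu$ before the block and $\sigma$ after it. By (1), the difference between these returns is $u_j(Q^\star)-v_j(Q^\star)$. So $Q^\star$ passes, and
$$G_t(Q^\star)\ge J^\star-J(\sigma^t)-\eta.\tag{5}$$

**The average gain is small.** Every passing $f$ has $u_j(f)\le v_j(f)+6\eta$. Let
$$\bar u_j=\mathbb E_{f\sim p_t}\big[u_j(f)\mathbb 1\{f\text{ passes}\}\big].$$
Since $v_n=0$, we have $\bar u_n\le6\eta$.

For $j<n$, let $d^f$ be the law of the first state of $I_{j+1}$ when we run $\nu$ before $I_j$ and $\pi_f$ on $I_j$. Its average $d=\mathbb E_{f\sim p_t}d^f$ is the law of that state under $\nu$. If $\mathcal F$ is a product, each $d^f$ is a mixture of state occupancies of greedy policies. If $n=2$, then $j=1$ and $d^f$ is the occupancy of $\pi_f$. Either way,
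$$\sum_s\frac{\mathbb E_f\,d^f(s)^2}{d(s)}\le\sum_s\max_fd^f(s)\le C.$$

Let $D^f(s)\in[0,H]$ be the expected sum of $f$'s gaps when $\sigma$ is run from such a state $s$. Then $v_j(f)=\sum_sd^f(s)D^f(s)$ and $u_{j+1}(f)=\sum_sd(s)D^f(s)$. Apply Cauchy–Schwarz over $(f,s)$ and use $(D^f)^2\le HD^f$. This gives
$$\bar u_j\le6\eta+\sqrt{CH\,\bar u_{j+1}}.$$

Backward induction yields $\bar u_j\le4CH\alpha^{2^{j-1}}$. The case $j=n$ holds because $CH\ge2$. For $j<n$, each of the two terms on the right is at most $2CH\alpha^{2^{j-1}}$. In particular,
$$\mathbb E_{f\sim p_t}G_t(f)\le\bar u_1+\eta\le\varepsilon/4+\eta.\tag{6}$$

**Conclusion.** By (5), (6) and the bound for exponential weights, the average suboptimality is at most $\varepsilon/2+2\eta\le3\varepsilon/4$. The failure event adds at most $\varepsilon/4$. The algorithm uses $2nTM$ episodes, and $\eta^{-2}=(16CH/\varepsilon)^{2^n}$. ∎

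## C Proof of Theorem 4

**Confidence sets.** Fix $h$, $g\in\mathcal F_h$ and $f\in\mathcal F$. For one pair, write $Z_h(g,f)=D+\xi$, where $\xi=Z_h(\mathcal T_hf_{h+1},f)$ and
$$D=(g-\mathcal T_hf_{h+1})(s_h,a_h)-(g-\mathcal T_hf_{h+1})(s_h',a_h').$$
Given the past and both trajectories up to their actions at step $h$, each bracket in $\xi$ has mean $-b_h$. So $\xi$ has conditional mean zero. Also $|D|\le2$ and $|\xi|\le4$.

The excess loss $D^2+2D\xi$ therefore has mean $\mathbb ED^2$ and second moment at most $100\,\mathbb ED^2$, conditionally on earlier pairs. These expectations average over the fresh $s_1$, and $\mathbb ED^2$ does not depend on the baseline. By Freedman's inequality, there is $\zeta=O(\log(TH|\mathcal F|/\varepsilon))$ such that, with probability at least $1-\varepsilon/8$,
$$\mathcal L_h(g,f)-\mathcal L_h(\mathcal T_hf_{h+1},f)\ge\tfrac12\sum_{\text{pairs}}\mathbb ED^2-\zeta$$
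in every round and for all $h,g,f$. On this event $Q^\star$ is always feasible. By completeness, every feasible $f$ has $\sum_{\text{pairs}}\mathbb ED^2\le4\zeta$ at each $h$, with $g=f_h$.

Let $\Delta^f=\sum_h\delta_h^f(s_h,a_h)$. Let $e_j(\pi,f)$ be the mean squared difference of $\Delta^f$ between the two rollouts of a pair that switches from $\pi$ to $\pi_0$ after step $j$. Cauchy–Schwarz over $h$ gives
$$\sum_{i<t}\sum_je_j(\pi^i,f^t)\le4H^2\zeta.\tag{7}$$

**From pairs to single states.** Treat $\delta^f$ as a reward. Let $Q^0$ and $V^0$ be its value functions under $\pi_0$, and let $\mathrm{adv}_j^f=Q_j^0-V_j^0\in[-2H,2H]$. Along a trajectory of $\pi$, put
$$X_j'=\sum_{h<j}\delta_h^f(s_h,a_h)+V_j^0(s_j)-V_1^0(s_1),\qquad X_j=X_j'+\mathrm{adv}_j^f(s_j,a_j).$$
In the pair that switches after step $j$, $X_j$ is the conditional mean of the difference of $\Delta^f$, given the first rollout up to $(s_j,a_j)$. In the pair that switches after step $j-1$, $X_j'$ is its conditional mean given the first rollout up to $s_j$. Also $X_1'=0$.

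By Jensen's inequality, $\mathbb E^\pi(\mathrm{adv}_j^f)^2\le2e_j(\pi,f)+2e_{j-1}(\pi,f)$, where we set $e_0=0$. With (7), this gives
$$\sum_{i<t}\sum_j\mathbb E^{\pi^i}\big(\mathrm{adv}_j^{f^t}\big)^2\le16H^2\zeta.\tag{8}$$

**Optimism.** Using $O(H^2\log(|\mathcal F|/\varepsilon)/\varepsilon^2)$ episodes of $\pi_0$, all the estimates $\hat G(f)$ are within $\varepsilon/8$ of $G(f)$ with probability at least $1-\varepsilon/8$. Then $G(Q^\star)-G(f^t)\le\varepsilon/4$. By (1), $J^\star-J(\pi_0)=G(Q^\star)$. Applying (1) with $f^t$ to both $\pi^t$ and $\pi_0$ gives
$$J^\star-J(\pi^t)=G(Q^\star)-G(f^t)+\mathbb E^{\pi^t}\Delta^{f^t}-\mathbb E^{\pi_0}\Delta^{f^t}\le\frac\varepsilon4+\sum_j\mathbb E^{\pi^t}\mathrm{adv}_j^{f^t},$$
where the last step telescopes $V^0$.

**Summing over rounds.** We follow the potential argument of Xie et al. [2023]. Fix $j$, and write $d^t=d_j^{\pi^t}$, $w^t=\sum_{i<t}d^i$ and $\mu=\max_td^t$. Then $\sum_{s,a}\mu\le C$.

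At each $(s,a)$, the rounds with $w^t<\mu$ have total mass at most $2\mu$. Over the other rounds,
$$\sum_t\frac{(d^t)^2}{w^t}\le2\mu\sum_t\log\frac{w^{t+1}}{w^t}\le2\mu\log T.$$
Bound the first kind of term using $|\mathrm{adv}|\le2H$. For the second kind, apply Cauchy–Schwarz over $(t,j,s,a)$ and use (8). We obtain
$$\sum_{t,j}\mathbb E^{\pi^t}\big|\mathrm{adv}_j^{f^t}\big|\le4CH^2+\sqrt{2CH\log T\cdot16TH^2\zeta}.$$
This is at most $T\varepsilon/2$ for some $T=\widetilde O(CH^3\log|\mathcal F|/\varepsilon^2)$. The failure events add at most $\varepsilon/4$ to the expected suboptimality. Each round uses $2H$ episodes. ∎

## D Proof of Theorem 1

For fixed $A$ and large $H$, the instances in Theorem 2(a) and (b) have coverability and log-size at most $H^3$. Their suboptimality bounds exceed $10^{-3}$. In (a), $n=(1+o(1))\log_2H$. This gives both lower bounds.

For arbitrary classes, apply Theorem 3 with $n=2$. For product classes, take $n=\lfloor\log_2(H/\log^3H)\rfloor$. Then
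$$\lceil H/n\rceil=(1+o(1))\frac{H}{\log_2H},\qquad(16CH/\varepsilon)^{2^n}=\exp\big(O(H/\log^2H)\big),$$
which gives the matching upper bound. ∎
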